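# Limits of the Scalar Attractivity Test for the Impulsive Goodwin's Oscillator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Medvedev and Proskurnikov analyzed a first-order plant under negative amplitude- and frequency-modulated feedback by means of a static map $\Psi$. The extreme fixed points of $\Psi\circ\Psi$ ultimately bound the sampled output, and the 1-cycle is globally attractive when they coincide. This paper examines how far the two statements extend to chains of compartments with rates $a_1\le\dots\le a_p$. The bounds hold for all negative feedbacks if and only if $p\le2$. For $p=3$, the attractivity test is valid if and only if $(a_2-a_1)(a_3-a_1)$ is at least an explicitly defined threshold. As $a_3/a_2\to\infty$, the critical value of $a_2-a_1$ is asymptotic to $(\frac12-\frac1e)a_1a_2^2/a_3^2$. Below the threshold, and for every $p\ge3$ if $a_1=a_2$, a smooth (but steep) feedback passes the test and yet drives the empty plant to another stable cycle of arbitrarily large amplitude. The test is shown to be valid for a standard third-order model of neuromuscular blockade.

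## I. INTRODUCTION

The Impulsive Goodwin's Oscillator (IGO) is a chain of compartments in which the measured output sets both the next dose and the time to the following one [2], [3]. As a dosing controller, it is designed to sustain a 1-cycle, that is, a solution with equal and equidistant doses. For the usual third-order chain, local stability of the 1-cycle is completely characterized [4], [5]. Bistability and chaos can occur [7], however, and treatment starts from the drug-free state, far from the cycle. Non-local guarantees are therefore needed.

For one compartment, such a guarantee is given in [1, Lemma 2 and Corollary 1]. Freeze the controller input at a value $y$, and let $\Psi(y)$ be the resulting steady-state pre-dose output. The sampled output is ultimately confined between the extreme fixed points of $\Psi\circ\Psi$. If these coincide, all solutions converge to the 1-cycle.

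In continuous time, tests of this form go back to Allwright [8]. They are covered by the small-gain theorem of Angeli and Sontag [9], which was applied to a testosterone model in [10]. That theorem holds for monotone plants of any order, and one might expect the same of the result in [1]. Frequency modulation turns out to prevent this. With three compartments, the output keeps falling for a while after a dose [6, Proposition 2], so an earlier dose can make the next sample lower.

**Contributions.** First, we show that the ultimate bounds of [1] extend to two compartments and fail for every longer chain (Theorem 1). Second, we construct counterexamples to the attractivity test (Theorem 2). Third, we determine exactly which third-order chains admit such counterexamples (Theorem 3). For all other third-order chains, this gives a global attractivity criterion that allows both kinds of modulation. Finally, we bound the threshold between the two cases for $a_2<a_3$ and find its sharp asymptotics (Theorem 4).

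## II. PROBLEM FORMULATION

Let $0<a_1\le\dots\le a_p$ and consider the chain
$$\dot x_1=-a_px_1,\qquad \dot x_i=x_{i-1}-a_{p+1-i}x_i\quad(2\le i\le p),\qquad y=x_p,$$
with $x(0^-)\ge0$. We write it as $\dot x=Ax$, $y=Cx$, and put $B=e_1$. Vector inequalities are componentwise. Reordering the compartments or changing the coupling gains only scales the transfer function and does not affect the results.

With $X_n=x(t_n^-)$, $y_n=CX_n$ and $t_0=0$, the controller is
$$x(t_n^+)=X_n+\lambda_nB,\quad t_{n+1}=t_n+T_n,\quad \lambda_n=F(y_n),\quad T_n=\Phi(y_n).$$
The pair $(F,\Phi)$ is a **negative feedback** if both functions are continuous on $[0,\infty)$ and bounded between positive constants, $F$ is non-increasing, and $\Phi$ is non-decreasing. The sampled state obeys
$$X_{n+1}=Q(X_n),\qquad Q(X)=e^{A\Phi(CX)}\big(X+F(CX)B\big).$$
Cycles, their stability and convergence to them refer to this map. A 1-cycle is a fixed point of $Q$.

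Introduce the impulse response $g(t)=Ce^{At}B$ and
$$R_T(t)=\sum_{k\ge0}g(t+kT),\qquad P_T=\sum_{k\ge1}e^{kTA}B,\qquad S(T)=CP_T=R_T(T).$$
Unit doses of period $T$ produce the pre-dose state $P_T$ and the output $R_T$ on $[0,T]$. The static map is
$$\Psi(y)=F(y)\,S(\Phi(y)).$$
For $p=1$, it is the map used in [1]. Let $m_*\le M_*$ be the least and the greatest fixed points of $\Psi\circ\Psi$.

**Problem.** For which chains do the following statements hold for every negative feedback and every solution?

- **Ultimate bounds:** $m_*\le\liminf y_n\le\limsup y_n\le M_*$.
- **Attractivity test:** if $m_*=M_*$, then the solution converges to the 1-cycle.

When the second statement holds, we call the test **valid** for the chain.

## III. BACKGROUND RESULTS

Being a convolution of exponentials, $g$ is log-concave, hence unimodal. Also, $g(t)\sim ct^re^{-a_1t}$ as $t\to\infty$ for some $c>0$ and $r\ge0$. Square brackets denote divided differences with respect to the rate $a$. By the Hermite–Genocchi formula [11],
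$$g(t)=(-1)^{p-1}(e^{-at})[a_1,\dots,a_p]=\frac{t^{p-1}}{(p-1)!}\int e^{-at}\,d\mu(a),\tag{1}$$
where $\mu$ is a probability measure on $[a_1,a_p]$.

### The periodic response

The qualitative shape of $R_T$ for $p=3$ is known [6]. We also need to know how long the dip after a dose can last.

**Lemma 1.** Let $p\le3$ and $T>0$.

1. $R_T$ is non-increasing on $[T,\infty)$.
2. If $p\le2$, then $R_T\ge S(T)$ on $[0,T]$.
3. If $p=3$, then $R_T\ge S(T)$ on $[T/2,T]$, whereas $R_T(\sigma)<S(T)$ for small $\sigma>0$. Moreover, $TS(T)$ is non-increasing in $T$ and does not exceed $1/(a_1a_2a_3)$.

*Proof.* By (1), linearity and time scaling, the shape and monotonicity claims reduce to the case $g(t)=t^{p-1}e^{-t}$. Then $\dot R_T$ has at most $p-1$ zeros, and $R_T(t)\to0$ from above as $t\to\infty$. The case $p=1$ is clear. For $p=2$, the equality $R_T(0)=R_T(T)$ places the only critical point in $(0,T)$, and this point is a maximum.

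For $p=3$, put $u=T/2$ and sum the series:
$$R_T(0)=R_T(T),\qquad \dot R_T(0)=\dot R_T(T)=\frac{T(1-u\coth u)}{2\sinh^2u}<0,\qquad TS(T)=\frac{2u^3\cosh u}{\sinh^3u}.$$
Thus $R_T$ has a minimum and then a maximum in $(0,T)$, and no other critical points. Hence $\{t\in(0,T]:R_T(t)\ge S(T)\}$ is an interval $[\delta,T]$ with $\delta>0$.

The derivative of $TS(T)$ has the sign of $3\sinh T-T\cosh T-2T$, which is negative by its Taylor series. Therefore $R_T(T/2)=S(T/2)-S(T)\ge S(T)$, so $\delta\le T/2$.

Finally, for arbitrary rates, $TS(T)\to\int_0^\infty g=1/(a_1a_2a_3)$ as $T\to0$. ∎

### Irregular trains of doses

Let $0=s_0<s_1<s_2<\dots\to\infty$. Think of $s_1,s_2,\dots$ as the ages of past doses, and call the differences $s_k-s_{k-1}$, $k\ge1$, the gaps.

**Lemma 2.** Let $p\le3$ and $\Sigma=\sum_{k\ge1}g(s_k)$.

1. If all gaps are at least $T$, then $\Sigma\le S(T)$.
2. If all gaps are at most $T$, then $\Sigma\ge R_T(s)$, where $s$ is the largest age in $(0,T]$. In particular, $\Sigma\ge S(T)$ if $p\le2$ or $s\ge T/2$.

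*Proof.* Write $g(s_k)=R_T(s_k)-R_T(s_k+T)$ and use Lemma 1. In case 1, $R_T(s_k+T)\ge R_T(s_{k+1})$, and telescoping gives $\Sigma\le R_T(s_1)\le S(T)$. In case 2, whenever $s_k\ge s$, one has $T<s_{k+1}\le s_k+T$, so $R_T(s_k+T)\le R_T(s_{k+1})$. Discard the ages below $s$ and telescope. ∎

By part 1, $S$ and $\Psi$ are non-increasing for $p\le3$. So is each component of $P_T$, since it is the function $S$ of a sub-chain.

### Limit sets

The sequence $X_n$ of any solution is bounded. Its $\omega$-limit set $\Omega$ is compact, and $Q(\Omega)=\Omega$. Each point of $\Omega$ thus lies on a two-sided orbit in $\Omega$, along which
$$X_n=\sum_{k<n}\lambda_ke^{(t_n-t_k)A}B.\tag{2}$$
The extreme values of $CX$ on $\Omega$ are $\ell=\liminf y_n$ and $L=\limsup y_n$. The next step is the standard one, also used in [1].

**Lemma 3.** Let $p\le3$ and $\ell\ge\Psi(L)$. Then $m_*\le\ell\le L\le M_*$. If also $m_*=M_*$, the solution converges to the 1-cycle.

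*Proof.* On $\Omega$, doses are at most $F(\ell)$ and gaps are at least $\Phi(\ell)$. Lemma 2 gives $L\le\Psi(\ell)$. Hence $\Psi(\Psi(\ell))\le\ell$ and $\Psi(\Psi(L))\ge L$. The positive bounded function $\Psi\circ\Psi$ therefore has fixed points in $[0,\ell]$ and in $[L,\infty)$. If $\ell=L$, then (2) shows that $\Omega$ is a single point. ∎

### The slowest mode

For $T\le\beta$ and $0<q\le1$, define
$$D(t)=Ce^{At}(P_T-qP_\beta),\qquad S_1(T)=\frac1{e^{a_1T}-1},\qquad \Delta=\prod_{i=2}^p(a_i-a_1).$$

**Lemma 4.** Let $p=3$, or let $p\ge3$ and $\beta=T$. Then $e^{a_1t}D(t)$ is non-decreasing. If $\Delta>0$, it tends to $(S_1(T)-qS_1(\beta))/\Delta$. If $\Delta=0$ and $S_1(T)>qS_1(\beta)$, it tends to $+\infty$.

*Proof.* The vector $P_T-qP_\beta$ is nonnegative, and $\dot x_p+a_1x_p=x_{p-1}\ge0$ along the free motion starting there. This proves monotonicity.

By log-concavity, $g(t+s)/g(t)$ decreases to $e^{-a_1s}$ as $t\to\infty$. Dominated convergence gives $D(t)/g(t)\to S_1(T)-qS_1(\beta)$. It remains to note that $e^{a_1t}g(t)\to1/\Delta\in(0,\infty]$. ∎

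## IV. ULTIMATE BOUNDS

### A family of stable cycles

All counterexamples below come from one construction. A large dose is followed by a long decay. At the end of the decay, one dose is given at a short interval. The next sample then falls into the dip and triggers the large dose again.

Fix $p\ge3$, numbers $0<\sigma<T\le\beta$, $0<q\le1$ and $Z>0$, and an integer $K\ge0$. Put
$$d(t)=Ze^{-a_1t}-D(t),\qquad v_n=S(T)+d(nT),\qquad \hat v=R_T(\sigma)+d(KT+\sigma).$$

**Lemma 5.** Suppose that $0<c_1<\dots<c_6$ satisfy
$$\hat v<c_1,\quad c_2<v_K<c_3,\quad c_4<v_n<c_5\ \ (0\le n<K),\quad c_6<qS(\beta)+Ze^{a_1\beta}.\tag{3}$$
For $\Lambda>1$, take any $C^\infty$ negative feedback with
$$F=\begin{cases}\Lambda&\text{on }[0,c_1],\\1&\text{on }[c_2,c_5],\\q&\text{on }[c_6,\infty),\end{cases}\qquad \Phi=\begin{cases}\sigma&\text{on }[0,c_3],\\T&\text{on }[c_4,c_5],\\\beta&\text{on }[c_6,\infty).\end{cases}$$
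There are arbitrarily large $\Lambda$ for which the solution with $X_0=0$ converges to a locally exponentially stable cycle. This cycle has one sample below $c_1$ and another above $\Lambda g(\sigma)$.

*Proof.* For a large integer $N$, set $\Lambda=Z/g(N\beta+\sigma)$. Then $\Lambda\to\infty$ and $\Lambda=O(e^{a_1N\beta})$. Consider the following block of doses, with time measured relative to the block:

- a dose $\Lambda$ at $-N\beta-\sigma$;
- doses $q$ at $-N\beta,\dots,-\beta$;
- unit doses at $0,T,\dots,KT$.

The next block starts at $KT+\sigma$. Apply such blocks in open loop, and examine one block preceded by any number of others, from none to infinitely many.

Fix $t$ and let $N\to\infty$. The large dose of the current block contributes $\Lambda g(N\beta+\sigma+t)\to Ze^{-a_1t}$ to the output. Earlier large doses have ages above $2N\beta+t$. Since $g(s)=O(e^{-3a_1s/4})$, they contribute $O(e^{-a_1N\beta/2})$ in total. The other doses of earlier blocks have ages above $N\beta+t$, so their contribution vanishes as well.

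Thus, uniformly in the number of preceding blocks, the output has the following limits:

| Time | Limit of the output |
|---|---|
| $-i\beta$, with $i\ge1$ fixed | $qS(\beta)+Ze^{a_1i\beta}$ |
| $nT$, with $0\le n\le K$ | $v_n$ |
| $KT+\sigma$ | $\hat v$ |

To handle all $i\le N$ at once, fix $J$ with $Ze^{a_1J\beta}>c_6$. For $J\le i\le N$, unimodality of $g$ bounds the output at $-i\beta$ from below by
$$\Lambda\min\{g(\sigma),\,g(\sigma+(N-J)\beta)\},$$
which exceeds $c_6$ for large $N$.

By (3), at every dose the feedback prescribes exactly the weight and the next gap of the open-loop train. This includes the very first dose, where the output is $0$. Hence the solution from $X_0=0$ follows the train and converges to its periodic response.

The functions $F$ and $\Phi$ are constant near each sample of that response. The Jacobian over one period $\Pi$ is therefore the Schur stable matrix $e^{A\Pi}$. The samples at $KT+\sigma$ and $-N\beta$ are the two required ones. ∎

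### The critical order

**Theorem 1.** If $p\le2$, the ultimate bounds hold and the attractivity test is valid. For every chain with $p\ge3$ and every $G>1$, there are a $C^\infty$ negative feedback and a stable cycle with $\min y_n<m_*$ and $\max y_n>GM_*$.

*Proof.* Let $p\le2$. On $\Omega$, doses are at least $F(L)$ and gaps are at most $\Phi(L)$. Lemma 2 gives $\ell\ge\Psi(L)$, and Lemma 3 applies.

Let $p\ge3$, and choose $T$ such that $T/2$ lies beyond the peak of $g$. Since $g(0)=\dot g(0)=0$, one has $R_T(0)=S(T)$ and $\dot R_T(0)<0$. Every $\tau\in(0,T]$ has a multiple $i\tau\in[T/2,T]$, and then $S(\tau)\ge S(i\tau)\ge S(T)$. Hence, for some $\sigma\in(0,T)$,
$$R_T(\sigma)<S(T),\qquad S(\tau)\ge S(T)\quad(0<\tau\le T).\tag{4}$$

Apply Lemma 5 with $\beta=T$, $q=1$ and $K=0$, so that $D\equiv0$. Take $Z$ so small that $\hat v<S(T)$, and choose
$$\hat v<c_1<c_2<S(T),\qquad S(T)+Z<c_3<\dots<c_6<S(T)+Ze^{a_1T}.$$
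Then $\Psi\ge S(T)$ everywhere, and $\Psi\le\bar S:=\max_{[\sigma,T]}S$ on $[c_2,\infty)$. Therefore $c_1<S(T)\le m_*\le M_*\le\bar S$, regardless of $\Lambda$. Now take $\Lambda$ large. ∎

**Remark 1.** Parts 1 and 2 of Lemma 1 are linear in $g$. The positive statement of Theorem 1 thus covers every stable positive plant whose impulse response is a nonnegative combination of one- and two-compartment responses. An example is a positive sum of exponentials followed by an effect compartment.

## V. GLOBAL ATTRACTIVITY

Theorem 1 leaves open whether the test is valid for $p\ge3$. For $p=3$, call $(\sigma,T,\beta,q)$ **admissible** if
$$0<\sigma<T\le\beta,\qquad 0<q\le1,\qquad R_T(\sigma)<qS(\beta).$$
The last inequality says that the dip in the regime with period $T$ and unit dose goes below the pre-dose level of a weaker regime, with period $\beta$ and dose $q$. Define the threshold
$$\Gamma=\sup_{\text{admissible}}\ \frac{e^{a_1\beta}\big(S_1(T)-qS_1(\beta)\big)}{S(\sigma)-qS(\beta)}.\tag{5}$$
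It depends only on the rates. The denominator is positive by Lemma 1. Taking $\beta=T$, a small $\sigma$, and $q<1$ close to $1$ shows that $\Gamma\in(0,\infty]$.

Every admissible tuple satisfies
$$\sigma<T/2,\qquad \beta<T+\sigma.\tag{6}$$
The first inequality follows from Lemma 1. If the second failed, the largest number $s\le\beta$ of the form $\sigma+kT$ would satisfy $s>T$ and $s+T>\beta$, so $s>\beta/2$. Lemma 2 would then give $R_T(\sigma)\ge S(\beta)$, a contradiction.

### Counterexamples

**Theorem 2.** Suppose that $p=3$ and $\Delta<\Gamma$, or that $p\ge3$ and $a_1=a_2$. For every $G>1$, there is a $C^\infty$ negative feedback with the following properties.

1. The fourth iterate of $\Psi$ is a constant $y_*$. In particular, $m_*=M_*=y_*$.
2. The 1-cycle is locally exponentially stable.
3. The solution with $X_0=0$ converges to another locally exponentially stable cycle, on which $\max y_n>Gy_*$.

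*Proof.* In the first case, choose an admissible tuple for which the ratio in (5) exceeds $\Delta$. In the second case, take $T,\sigma$ from (4), $\beta=T$, and $R_T(\sigma)/S(T)<q<1$. Put
$$y_*=S(T),\qquad z=qS(\beta),\qquad \bar S=\max_{[\sigma,T]}S.$$
In the first case, $\bar S=S(\sigma)$. In both cases, Lemma 4 allows us to choose $Z$ with
$$e^{-a_1\beta}(\bar S-z)<Z<\lim_{t\to\infty}e^{a_1t}D(t).$$
Then $e^{a_1t}d(t)$ is non-increasing and eventually negative. Let $K\ge0$ be the least integer with $d(KT)<0$. It follows that
$$\hat v<R_T(\sigma)<z,\qquad v_K<y_*,\qquad y_*\le v_n\le v_0=z+Z\quad(0\le n<K).$$
Moreover,
$$v_K>\sum_{k=1}^Kg(kT)+qR_\beta(\beta+KT)\ge z.$$
The last inequality is immediate if $\beta=T$. Otherwise it follows from Lemma 2, because the smallest age is $T$ or $\beta$, and $T>\beta/2$ by (6).

We can therefore satisfy (3) by choosing
$$\hat v<c_1<c_2<z,\quad v_K<c_3<c_4<y_*,\quad \max\{z+Z,\bar S\}<c_5<c_6<z+Ze^{a_1\beta}.$$
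Lemma 5 gives property 3. Property 2 holds because $F=1$ and $\Phi=T$ near $y_*$.

Finally, $\Psi\ge y_*$ on $[0,c_5]$, $\Psi\le\bar S$ on $[c_2,c_5]$, and $z\le\Psi\le y_*$ on $[c_5,\infty)$. Hence $\Psi$ maps each of the following sets into the next:
$$[0,\infty),\qquad[z,\infty),\qquad[z,\bar S],\qquad[y_*,\bar S],\qquad\{y_*\}.$$
This proves property 1. ∎

**Remark 2.** These feedbacks have steep transitions and a very large maximal dose. The theorem does not assert failure under prescribed bounds on slopes or doses. Frequency modulation is essential: for constant $\Phi$, formula (2) gives $\Psi(L)\le\ell\le L\le\Psi(\ell)$ in every order.

### The exact condition for three compartments

The mechanism just described turns out to be the only obstruction.

**Theorem 3.** For $p=3$, the attractivity test is valid if and only if
$$(a_2-a_1)(a_3-a_1)\ge\Gamma.$$

*Proof.* Necessity is Theorem 2. Assume that $\Delta\ge\Gamma$, so that $\Delta>0$, and that $m_*=M_*=y_*$. By Lemma 3, it suffices to exclude the inequality $\ell<z:=\Psi(L)$. Suppose it holds.

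*Step 1: a short gap after a long one.* Put $\beta=\Phi(L)$ and $\underline\lambda=F(L)$. Take a two-sided orbit in $\Omega$ with $t_0=0$ and $y_0=\ell$. Its doses are at least $\underline\lambda$ and its gaps are at most $\beta$.

Let $t_k=-\sigma$ be the earliest firing time in $[-\beta,0)$. Lemma 2 gives $R_\beta(\sigma)<S(\beta)$. Consequently,
$$T_k\le\sigma<\beta/2,\qquad T_{k-1}>\beta-\sigma.\tag{7}$$

*Step 2: a family of comparison regimes.* Let $Y=\Psi(y_k)$ and $\eta_0=\max\{y_k,\min\{Y,L\}\}$. For $\eta\in[\eta_0,L]$, define
$$\lambda=F(\eta),\quad T=\Phi(\eta),\quad q=\underline\lambda/\lambda,\quad Z=e^{-a_1\beta}\big(S(\sigma)-qS(\beta)\big).$$
Let $H$ be the set of those $\eta$ for which $(\sigma,T,\beta,q)$ is admissible. It contains $L$ and is open in $[\eta_0,L]$.

By (5), (6) and continuity, every $\eta$ in the closure $\bar H$ satisfies $T\ge2\sigma$ and $\Delta Z\ge S_1(T)-qS_1(\beta)$. Lemma 4 then yields
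$$D(t)\le Ze^{-a_1t}\qquad(t\ge0).\tag{8}$$

*Step 3: comparison.* We claim that, for $\eta\in\bar H$,
$$y_k\ge\Psi(\eta),\qquad y_0\ge\lambda R_T(\sigma).\tag{9}$$

Suppose first that some index $j<k$ has $y_j>\eta$, and take the last such index. Then $\eta<L$, so $\eta\ge Y$. Since also $y_k\le\eta$,
$$y_j>Y=F(y_k)S(T_k)\ge\lambda S(\sigma)\ge z.$$
The choice of $j$ ensures $y_j\ge y_{k-1}$, whence $T_j\ge T_{k-1}>\beta/2$.

Apply Lemma 2 to the sub-chains of orders one and two. It shows that the first two components of every $X_n$ are at least those of $\underline\lambda P_\beta$. Thus $X_j\ge\underline\lambda P_\beta+(y_j-z)e_3$, and Lemma 1 gives
$$y_{j+1}\ge\underline\lambda R_\beta(T_j)+e^{-a_1T_j}(y_j-z)\ge z+\lambda Z.$$
Therefore $X_{j+1}\ge\lambda(qP_\beta+Ze_3)$. By (8),
$$Ce^{At}X_{j+1}\ge\lambda Ce^{At}P_T\qquad(t\ge0).$$
We may thus replace all doses with index at most $j$ by doses $\lambda$ at the times $t_{j+1}-T,\ t_{j+1}-2T,\dots$ without increasing the output on $[t_{j+1},\infty)$. If no such $j$ exists, no replacement is needed.

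In either case, delete the doses after $t_k$. The remaining train has doses at least $\lambda$ and gaps at most $T$. The gap ending at $t_k$ is $T$ or $T_{k-1}$, so by (7) it exceeds $T-\sigma\ge T/2$.

Lemma 2 at time $t_k$ gives $y_k\ge\lambda S(T)=\Psi(\eta)$. At time $0$, the largest age in $(0,T]$ is $\sigma$, so $y_0\ge\lambda R_T(\sigma)$. This proves (9).

*Step 4: contradiction.* For $\eta\in\bar H$, (9) gives
$$\lambda R_T(\sigma)\le\ell<z=\lambda qS(\beta),$$
so $\eta\in H$. Being open, closed and nonempty, $H$ is the whole interval $[\eta_0,L]$.

In particular, $\Phi(\eta_0)>2\sigma>\Phi(y_k)$. Hence $\eta_0>y_k$, and so $\eta_0\le Y$. Together with (9), this yields
$$y_k<\Psi(y_k),\qquad y_k\ge\Psi(\eta_0)\ge\Psi(\Psi(y_k)).$$
The first inequality implies $y_k<y_*$. The second produces a fixed point of $\Psi\circ\Psi$ in $[0,y_k]$. This contradicts $m_*=y_*$. ∎

## VI. THE SIZE OF THE THRESHOLD

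Throughout this section, $p=3$ and $\kappa=\frac12-\frac1e\approx0.1321$.

**Lemma 6.** The function $a_2a_3S(T)-S_1(T)$ is nonnegative and non-increasing in $T$.

*Proof.* Fix $T$ and put $w_i=a_i^2$. The function
$$\Theta(w)=\frac{w}{4\sinh^2(T\sqrt w/2)}=\frac1{T^2}\prod_{k\ge1}\Big(1+\frac{wT^2}{4\pi^2k^2}\Big)^{-2}$$
is decreasing and log-convex, hence convex. By (1),
$$-S'(T)=\big(\Theta(a^2)/a\big)[a_1,a_2,a_3],\qquad -S_1'(T)=\Theta(w_1)/a_1.$$
Insert the Newton expansion of $\Theta$ at the nodes $w_1,w_2$ and use $(1/a)[a_1,a_2,a_3]=1/(a_1a_2a_3)$. This gives
$$-S'(T)=\frac{\Theta(w_1)-w_1\Theta[w_1,w_2]}{a_1a_2a_3}+\Theta[w_1,w_2,w_3]\,\frac{(a_3+a_1)(a_3+a_2)}{a_3}\ge\frac{-S_1'(T)}{a_2a_3}.$$
The function in the lemma is therefore non-increasing. It vanishes at infinity, so it is nonnegative. ∎

**Lemma 7.** For $b(x)=x/(e^x-1)$ and $x>0$, one has $0<-2b'(x)\le e^{-x/3}$.

*Proof.* One has $-b'(x)=((x-1)e^x+1)/(e^x-1)^2>0$. With $x=3t$, the upper bound becomes
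$$e^{6t}-6te^{4t}+2e^{4t}-2e^{3t}-2e^t+1\ge0.$$
The left-hand side vanishes at $t=0$. For $n\ge1$, its coefficient of $t^n/n!$ is $(6^n-6n4^{n-1})+2(4^n-3^n-1)$. This equals $0,0,0,108$ for $n=1,2,3,4$. For $n\ge5$, both brackets are nonnegative. ∎

**Theorem 4.** If $a_2<a_3$, then
$$\Gamma\le\kappa\,\frac{a_1a_2^2a_3^2}{(a_3-a_2)^3}\,\exp\frac{6a_1}{a_3-a_2}.\tag{10}$$
Moreover, $\Gamma a_3/(a_1a_2^2)\to\kappa$ as $a_3/a_2\to\infty$, uniformly in $a_1\in(0,a_2]$.

*Proof.* Denote the depth of the dip by $h=S(T)-R_T(\sigma)$. By (1) and $S(T)=R_T(0)$,
$$h=\phi[a_1,a_2,a_3],\qquad \phi(a)=\frac{1-e^{-a\sigma}}{1-e^{-aT}}.$$

*Upper bound.* Take an admissible tuple, so that $h>0$. Lemma 6 gives
$$S_1(T)-qS_1(\beta)\le a_2a_3\big(S(T)-qS(\beta)\big)<a_2a_3h.$$
Lemmas 1 and 6 give
$$S(\sigma)-qS(\beta)\ge\Big(1-\frac\sigma T\Big)S(\sigma)\ge\Big(1-\frac\sigma T\Big)\frac{e^{-a_1\sigma}}{a_1a_2a_3\sigma}.$$
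The ratio in (5) is therefore at most
$$a_1a_2^2a_3^2\,e^{a_1(\beta+\sigma)}\,\frac{\sigma h}{1-\sigma/T}.\tag{11}$$

Write $1-\phi=(1-\sigma/T)\chi$, where $\chi(a)=b(aT)/b(a(T-\sigma))$. The identity $xb'(x)/b(x)=1-x-b(x)$ yields
$$\frac{\chi'(a)}{\chi(a)}=-\sigma\big(1-s(a)\big),\qquad s(a)=-\frac1\sigma\int_{T-\sigma}^Tb'(at)\,dt.$$
By Lemma 7, $0<2s(a)\le e^{-a(T-\sigma)/3}$. In particular, $0<\chi\le\chi(0)=1$ and $\chi'/\chi\ge-\sigma$.

By the mean value theorem, $\chi[a_1,a_2,a_3]=\chi[\xi,\xi,a_3]$ for some $\xi\in[a_1,a_2]$. Put $u=\sigma(a_3-\xi)$ and $s=s(\xi)$. Since $\chi(a_3)\ge\chi(\xi)e^{-u}$,
$$0<\frac{\sigma h}{1-\sigma/T}=\sigma\,\frac{\chi(\xi)+\chi'(\xi)(a_3-\xi)-\chi(a_3)}{(a_3-\xi)^2}\le\frac{u\big(1-e^{-u}-(1-s)u\big)}{(a_3-\xi)^3}.$$
Positivity and $s\le1/2$ force $u<2$, so $\sigma<2/(a_3-a_2)$.

The last numerator equals $u^2(s-uc(u))$, where $c(u)=\int_0^1(1-\tau)e^{-u\tau}d\tau$ is decreasing. With $v=u/(2s)\ge u$, it is at most
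$$8s^3v^2\big(\tfrac12-vc(v)\big)=8s^3\,v\big(1-e^{-v}-\tfrac v2\big)\le8s^3\kappa\le\kappa\,e^{-a_1(T-\sigma)}.$$
Here we used that $v(1-e^{-v}-v/2)$ has derivative $(1-v)(1-e^{-v})$, so its maximum is the value $\kappa$ at $v=1$.

Substitute this bound in (11). By (6), the exponential factors combine to at most $e^{3a_1\sigma}$, and (10) follows.

*Lower bound.* Suppose $0<\sigma<T$ and $h>0$. In (5), take $\beta=T$ and let $q$ decrease to $R_T(\sigma)/S(T)$. Using $e^{a_1T}S_1(T)\ge1/(a_1T)$ and Lemma 1, we get
$$\Gamma\ge\frac h{a_1T\,S(T)\,S(\sigma)}\ge a_1a_2^2a_3^2\,\sigma h.$$
Choose $\sigma=1/a_3$ and $T=V/a_3$ with $V>1$ fixed. As $a_3/a_2\to\infty$, uniformly in $a_1$,
$$a_3^2h=\Big(\frac{1-e^{-a}}{1-e^{-Va}}\Big)\Big[\frac{a_1}{a_3},\frac{a_2}{a_3},1\Big]\longrightarrow\frac{1-e^{-1}}{1-e^{-V}}-\frac1V-\frac{V-1}{2V}.$$
The right-hand side tends to $\kappa$ as $V\to\infty$. Hence $\liminf\Gamma a_3/(a_1a_2^2)\ge\kappa$, and (10) gives the matching upper limit. ∎

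Theorems 3 and 4 together locate the boundary of validity.

**Corollary 1.** For every $\varepsilon>0$, there is $r$ such that the following holds for all third-order chains with $a_3\ge ra_2$. The test is valid if
$$a_2-a_1\ge(\kappa+\varepsilon)\,a_1a_2^2/a_3^2,$$
and it is not valid if
$$a_2-a_1\le(\kappa-\varepsilon)\,a_1a_2^2/a_3^2.$$

## VII. DOSING EXAMPLE

The neuromuscular blockade model of [5], [6] is a third-order chain with rates $\alpha,4\alpha,10\alpha$, where $\alpha>0$ depends on the patient. Its static output nonlinearity is absorbed in $F$ and $\Phi$. Here $\Delta=27\alpha^2$, whereas (10) gives
$$\Gamma\le\kappa\cdot\frac{1600}{216}\cdot e\,\alpha^2<2.7\,\alpha^2.$$
The test is therefore valid for every $\alpha$. Any negative feedback for which $\Psi$ has no orbit of least period two makes the 1-cycle globally attractive, including from the drug-free state.

A simple sufficient condition is that $y\Psi(y)$ be strictly increasing, since this product takes the same value at both points of a period-two orbit.

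The same model shows that the two statements of [1] separate in order three. Its attractivity test is valid, but by Theorem 1 the numbers $m_*<M_*$ cannot in general serve as safety bounds for it.

## CONCLUSIONS

The ultimate bounds obtained in [1] for one compartment extend to two compartments and to no longer chain. For three compartments, the attractivity test is valid exactly when $(a_2-a_1)(a_3-a_1)\ge\Gamma$, and the asymptotic size of $\Gamma$ for a fast third compartment is governed by the constant $\frac12-\frac1e$. For $p\ge4$, the test is shown to fail when $a_1=a_2$. Chains with $p\ge4$ and $a_1<a_2$ are not classified here.
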